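# Optimal estimation and forecasting for misclassified grouped binary data without a parametric mixing law

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper considers $k$ independent clusters of $n$ binary responses, misclassified with unknown probabilities of at most $1/3$ and without validation data. The usual beta law of the success probabilities is replaced by an unknown law, restricted only by power bounds on its mass near the ends of the unit interval. The minimax rate, in probability, for estimating a misclassification level is found for all $n$ and $k$ and for arbitrary known bounds on that level. One estimator attains it without knowing the tail parameters, and is an upper confidence bound under every mixing law. For tails of beta type and a fixed positive level, the error falls below the sampling error $n^{-1/2}$ of a cluster as $k$ grows, but only logarithmically, and stops at order $n^{-2}$. This cannot be improved even for densities within an arbitrarily small fixed percentage of a known beta density. The minimax rate of the excess forecasting error is also found, unless both tails are of beta type with exponents at most one. An extension gives the minimax rate for a diagonally dominant confusion matrix of multinomial responses.

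## 1 Introduction

Grouped binary data are commonly described by a success probability that varies from cluster to cluster. When the responses are misclassified, the standard estimators for such models are biased (Neuhaus 2002). Pashkevich and Kharin (2004) evaluated this bias for the beta-binomial and beta-logistic models and derived the Bayes predictor under distortions. They also estimated the distortion levels from the distorted data alone, and named minimax estimation and forecasting under known bounds on the levels as a further problem.

Their estimation of the levels relies on the beta shape. Misclassification compresses the mixing law into a subinterval of $[0,1]$, producing the four-parameter beta model of Lord (1965), and the levels determine the ends of that subinterval. Since the beta law is usually chosen for convenience, it matters how much of this information belongs to the data and how much to the assumption.

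Without a parametric law, minimax results for binomial mixtures concern the Wasserstein distance (Tian et al. 2017; Vinayak et al. 2019), smooth densities (Lee and Kennedy 2026), the mass above a threshold (arXiv:2612.48663) and Bayes rules (Li and Yang 2026). Identification of noise levels through nearly pure units is familiar in classification (Scott et al. 2013). Ends of the support under additive errors were studied by Goldenshluger and Tsybakov (2004) and Brunel et al. (2021). Nguyen (2015) gave upper and lower bounds, which do not match, for the analogous polytope in admixture models.

The closest work is that of Carpentier et al. (2021), who estimate the smallest of many Gaussian means when a given fraction of them equals the minimum. They use Chebyshev polynomials in an exponential transform, and their rates already contain a logarithm to the power $-3/2$ and a squared logarithm. That device is adapted below. Here, however, there need be no atom at the end of the support, the noise depends on the level being estimated, and only $n$ moments are identified.

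This paper determines the optimal accuracy jointly in the cluster size, the number of clusters and the bounds on the level. Section 2 states the model. Section 3 treats the distortion levels, Section 4 multinomial responses, and Section 5 forecasting. Section 6 concludes. All proofs are in the Mathematical Appendix.

## 2 Mathematical model and research problems

Let $k$ clusters be observed under the following assumptions.

**A1.** The success probabilities $p_1,\dots,p_k$ are independent, with an unknown law $G$ on $[0,1]$.

**A2.** Given these probabilities, all responses are independent, and cluster $i$ has $n$ Bernoulli($p_i$) responses. Independently, each zero is recorded as one with probability $\varepsilon_0$, and each one as zero with probability $\varepsilon_1$, where $\varepsilon_0,\varepsilon_1\in[0,1/3]$.

The number $x_i$ of recorded ones is then conditionally binomial with success probability
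$$q_i=\varepsilon_0+(1-\varepsilon_0-\varepsilon_1)p_i .$$
Denote the law of $q_i$ by $\mu$. For any law $\nu$ on $[0,1]$, put
$$\pi_x(q)=\binom nx q^x(1-q)^{n-x},\qquad f_\nu(x)=\int\pi_x\,d\nu,\qquad F_\nu(x)=\sum_{y\le x}f_\nu(y).$$

Some condition on $G$ is necessary, because undistorted data with mixing law $\mu$ have the same distribution as the observed data.

**A3.** For some $\alpha>0$, $0\le\gamma\le\alpha$ and $A\ge1$,
$$A^{-1}t^\alpha\le G([0,t])\le At^\gamma,\qquad 0<t\le1 .$$

The tail is called *regular* if $\gamma=\alpha$ and *irregular* if $\gamma<\alpha$. A density bounded above and below by positive multiples of the Beta($\alpha,\beta$) density has a regular tail. For $\gamma=0$ the upper bound is void.

Two problems are considered:

(i) estimation of $\varepsilon_0$, the case of $\varepsilon_1$ being symmetric;

(ii) forecasting of the success probability of a new cluster, in comparison with the Bayes predictor that knows $G,\varepsilon_0,\varepsilon_1$.

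Put $\ell=1+\log n$. Let $\lambda=1$ for a regular tail and $\lambda=\ell$ for an irregular one. For a level $a\in[0,1/3]$, define
$$s_t(a)=\sqrt{\frac{at}{n}}+\frac tn,\qquad m=m(a)=\min\bigl\{n,\ \lambda+\log_+\bigl(k\,s_1(a)^\alpha\bigr)\bigr\},$$
$$\rho(a)=k^{-1/\alpha}+\frac{\lambda^2 s_m(a)}{m^2},\tag{1}$$
where $\log_+=\max(0,\log)$. For $a$ bounded away from zero, $\rho(a)$ has the following orders.

| Number of clusters | Regular tail | Irregular tail |
|---|---|---|
| $k\le n^{\alpha/2}$ | $k^{-1/\alpha}$ | $k^{-1/\alpha}+(\ell/n)^{1/2}$ |
| $n^{\alpha/2}\le k\le e^n$ | $n^{-1/2}(1+\log(kn^{-\alpha/2}))^{-3/2}$ | $\ell^2n^{-1/2}(1+\log k)^{-3/2}$ |
| $k\ge e^n$ | $n^{-2}$ | $\ell^2n^{-2}$ |

For rare misclassifications, $a\le1/n$, the second term of (1) has order $\lambda^2/(nm)$.

Throughout, $\eta\in(0,1/8]$ is a fixed error probability. The positive constants $c,C$ depend only on the tail parameters, on $\eta$, and on $\beta,\tau,J$ where these occur. They do not depend on $n$, $k$, the levels or the bounds on the levels.

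## 3 Robust estimation of the distortion levels

**The estimator.** Let $\hat F$ be the empirical distribution function of $x_1,\dots,x_k$, and let $D=15+(53/\eta)^{1/2}$. Denote by $\mathcal B$ the set of laws $\nu$ on $[0,1]$ such that
$$\bigl|(1+k\hat F(x))^{1/4}-(1+kF_\nu(x))^{1/4}\bigr|\le D,\qquad x=0,\dots,n .$$
These conditions are equivalent to linear inequalities in $\nu$. The estimator is the largest level compatible with them:
$$\hat\varepsilon_0=\sup\{a:\ \nu([a,1])=1\text{ for some }\nu\in\mathcal B\},\tag{2}$$
with $\hat\varepsilon_0=0$ if $\mathcal B$ is empty. Inversion of a confidence band is a standard principle (Donoho 1988; Brennan et al. 2020). The fourth root makes this band narrow where the counts are small.

**Theorem 1.** *Under A1 and A2, $P\{\varepsilon_0\le\hat\varepsilon_0\}\ge1-\eta$ for every $G$. If A3 also holds, then for all $n,k\ge1$*
$$P\{\varepsilon_0\le\hat\varepsilon_0\le\varepsilon_0+C\rho(\varepsilon_0)\}\ge1-\eta .$$
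*Both statements remain true for independent $p_i$ with different laws, if $G$ denotes their average.*

The estimator does not use $\alpha$, $\gamma$ or $A$. The last statement covers the beta-logistic model with bounded covariates. If the cluster sizes differ, one may keep $n$ responses from each cluster.

**Sensitivity to the beta assumption.** The rate cannot be improved by knowing the mixing law almost exactly. For known bounds $0\le\varepsilon^-<\varepsilon^+\le1/3$, put
$$\rho^*=\min\{\varepsilon^+-\varepsilon^-,\ \rho(\varepsilon^+)\}.$$

**Theorem 2.** *Assume A1 and A2. Fix a Beta($\alpha,\beta$) density $g$ and $\tau\in(0,1)$, let $\varepsilon_1$ be known, and take $\lambda=1$. For all $n,k$ and every estimator $\tilde\varepsilon_0$, there are $\varepsilon_0\in[\varepsilon^-,\varepsilon^+]$ and a law $G$ with density between $(1-\tau)g$ and $(1+\tau)g$ such that*
$$P\{|\tilde\varepsilon_0-\varepsilon_0|\ge c\rho^*\}\ge3/8 .\tag{3}$$

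Since $\rho\ge n^{-2}$, uniformly consistent estimation at a fixed cluster size is impossible in every such neighbourhood of the beta model. Theorem 1 shows that the irreducible error nevertheless decreases quadratically in $n$.

**Minimax estimation under known bounds.**

**Theorem 3.** *Assume A1–A3 and $\varepsilon_0\in[\varepsilon^-,\varepsilon^+]$. For all $n,k$, the projection of (2) onto $[\varepsilon^-,\varepsilon^+]$ has error at most $C\rho^*$ with probability at least $1-\eta$. Conversely, if $A\ge A_0(\alpha,\gamma)$, every estimator satisfies (3) at some admissible $(\varepsilon_0,G)$, even when $\varepsilon_1$ is known.*

Thus $\rho^*$ is the minimax rate, including its logarithmic factors. The factor $\ell^2$ arises because a light tail can be hidden next to a much heavier component. A similar factor occurs in the Lanczos approximation of an extreme eigenvalue (Kuczyński and Woźniakowski 1992).

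## 4 Robust estimation for multinomial responses

Let the responses have $J\ge2$ categories. The clusters have independent probability vectors $p$ with a common unknown law, and $n$ conditionally independent responses each. A response of category $j$ is independently recorded as $i$ with probability $T_{ji}$. Assume that
$$T_{jj}\ge2/3,\qquad P\{p^{(j)}\ge1-t\}\ge t^\alpha/A,\qquad 0<t\le1,\quad j=1,\dots,J .\tag{4}$$

**Theorem 4.** *Put*
$$\rho_T=k^{-1/\alpha}+\ell^2n^{-1/2}\min\{n,\ \ell+\log k\}^{-3/2}.$$
*There is an estimator, not depending on $\alpha$ or $A$, such that under (4) $\max_{i,j}|\hat T_{ji}-T_{ji}|\le C\rho_T$ with probability at least $1-\eta$. If $A\ge A_0(\alpha,J)$, every estimator has error at least $c\rho_T$ with probability at least $3/8$ in some model satisfying (4).*

## 5 Robust forecasting

Let $(p,X)$ be the success probability and the recorded count of a new cluster in the binary model. The Bayes predictor is
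$$p^*(x)=\frac{q_\mu(x)-\varepsilon_0}{1-\varepsilon_0-\varepsilon_1},\qquad q_\nu(x)=\frac{\int q\,\pi_x(q)\,d\nu(q)}{f_\nu(x)},$$
with $q_\nu(x)=x/n$ if $f_\nu(x)=0$. Given the $k$ past clusters, the mean square error of a predictor $\hat p$ exceeds that of $p^*$ by
$$R(\hat p)=\sum_xf_\mu(x)\bigl(\hat p(x)-p^*(x)\bigr)^2 .$$

Both ends of the mixing law now matter.

**A4.** The law of $1-p$ satisfies A3 with exponents $(\beta,\gamma')$.

Let $\bar\rho$ be the sum of the two values of $\rho(1/3)$ computed for $(\alpha,\gamma)$ and $(\beta,\gamma')$.

**The predictor.** It is constructed in three steps.

1. Compute (2) from the counts $x_i$ and from the counts $n-x_i$. Truncate the results at $1/3$ to obtain $\hat\varepsilon_0,\hat\varepsilon_1$.
2. Put $\vartheta=\min\{1,(\sqrt n/k)^{1/3}\}$, and divide $\{0,\dots,n\}$ into bins by the value of $\lfloor(\sqrt x-\sqrt{n-x})/\vartheta\rfloor$. Choose a law $\hat\nu$ whose mixture $f_{\hat\nu}$ has bin probabilities closest to the empirical ones in the $L^1$ norm.
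3. Let $\hat q(x)$ be the projection of $q_{\hat\nu}(x)$ onto $[x/n-h_n,\,x/n+h_n]$, where $h_n=(2\ell/n)^{1/2}$. Put
$$\hat p(x)=\frac{\hat q(x)-\hat\varepsilon_0}{1-\hat\varepsilon_0-\hat\varepsilon_1}.$$

**Theorem 5.** *Assume A1–A4, and suppose that at least one tail is irregular or that $\max(\alpha,\beta)>1$. Then, for all $n,k$,*
$$P\{R(\hat p)\le C\bar\rho^{\,2}\}\ge1-3\eta .$$
*Conversely, for any exponents and all sufficiently large $A$, every predictor $\tilde p$ has $P\{R(\tilde p)\ge c\bar\rho^{\,2}\}\ge3/8$ in some model satisfying A1–A4.*

The Bayes error itself is $O(1/n)$. As $n\to\infty$, and for large $A$, the excess can therefore be made $o_P(1/n)$ uniformly over the class if and only if

- $k/n^{\max(\alpha,\beta)/2}\to\infty$, when both tails are regular and $\max(\alpha,\beta)>1$;
- $\log k/(\log n)^{4/3}\to\infty$, when a tail is irregular.

In the second case no polynomial number of clusters is sufficient.

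## 6 Conclusion

Under power bounds on the tails of the mixing law, misclassification levels can be learned from grouped data with neither validation data nor a parametric model. Their optimal accuracy is given by (1). Under the conditions of Theorem 5, the squared rate is the cost of forecasting without knowing the model.

The results concern rates at a fixed probability level. The constants, including $D$, have not been optimized or assessed numerically. It remains to find the forecasting rate for two regular tails with exponents at most one, and the optimal way to combine clusters of very different sizes.

## Mathematical Appendix

**Basic notation.** The total variation norm of a signed measure $\omega$ is $|\omega|$, and $E_q$ is expectation for $X\sim\mathrm{Bin}(n,q)$. With $a=\varepsilon_0$, A3 gives
$$\mu([a,a+t])\ge t^\alpha/A\quad(0<t\le1),\qquad \mu([a,a+t])\le A(3t)^\gamma\quad(t>0).\tag{5}$$
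Also $\lambda\le m\le n$, the ratio $s_t/t^2$ decreases in $t$, $s_1\le s_m\le\min(2,ms_1)$, and $s_m/m^2\ge n^{-2}$.

For odd $L$, let $S_L$ be the polynomial of degree $(L-1)/2$ defined by
$$S_L(\sin^2\varphi)=\frac{\sin L\varphi}{L\sin\varphi}.$$
Then
$$S_L(t)^2\le\min\{1,(L^2t)^{-1}\}\quad(0<t\le1),\qquad S_L(t)\ge2/\pi\quad(0\le t\le L^{-2}),\tag{6}$$
$$S_L(-z)=\frac{\sinh(L\operatorname{arsinh}\sqrt z)}{L\sqrt z}\ge1\quad(z>0).\tag{7}$$

Three classical inequalities, due to Markov, Chebyshev and Bernstein, are used. If a polynomial $P$ of degree at most $d$ is bounded by one on $[0,1]$, then:

- $|P'|\le2d^2$ on $[0,1]$;
- $|P(-z)|\le e^{2d\sqrt z}$ for $z\ge0$;
- $|P|\le6^d$ on the complex unit circle, so each coefficient has modulus at most $6^d$.

**Lemma 1.** *With probability at least $1-\eta$, $\mu\in\mathcal B$. In that event every $\nu\in\mathcal B$ satisfies*
$$|F_\mu(x)-F_\nu(x)|\le C\bigl(k^{-1}+k^{-1/4}F_\mu(x)^{3/4}\bigr),\qquad x=0,\dots,n .\tag{8}$$

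*Proof.* Put $N=k\hat F$ and $\Lambda=kF_\mu$. Then $EN=\Lambda$ and $\operatorname{Var}N\le\Lambda$, also for clusters with different laws.

For $j\ge1$, consider the interval of integers $x$ with $j^4\le1+\Lambda(x)<(j+1)^4$, if it is nonempty. At each of its two ends, Chebyshev's inequality gives $P\{|N-\Lambda|>uj^3\}\le16/(uj)^2$. The sum over all ends is at most $53/u^2$, which equals $\eta$ for $u=D-15$.

Outside these events, monotonicity of $N$ and $\Lambda$ gives, throughout each interval,
$$|N-\Lambda|\le uj^3+(j+1)^4-j^4\le D(1+\Lambda)^{3/4}.$$
Since $|y-z|\le|y^4-z^4|/z^3$ for $y,z>0$, it follows that $\mu\in\mathcal B$.

For $\nu\in\mathcal B$, the fourth roots of $1+kF_\mu$ and $1+kF_\nu$ then differ by at most $2D$. Hence $k|F_\mu-F_\nu|\le(1+2D)^4(1+kF_\mu)^{3/4}$, which implies (8). ∎

**Lemma 2.** *Let $\mu,\nu$ be laws on $[a,1]$ satisfying (8). Let $d\in\{1,\dots,n\}$ and $s\ge s_d(a)$. Put*
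$$b=\lfloor n/d\rfloor,\qquad\theta=\frac1{4bs},\qquad w(q)=\Bigl(\frac{1-\theta q}{1-\theta a}\Bigr)^b .$$
*Then $w(a)=1$ and*
$$\frac1{4s}\le-(\log w)'\le\frac1{2s}\quad\text{on }[a,1].\tag{9}$$
*For every $W\ge\max\{1/k,\int w\,d\mu\}$,*
$$\Delta:=\max_{0\le j\le d}\Bigl|\int w^j\,d(\mu-\nu)\Bigr|\le Ce^dW(kW)^{-1/5}.\tag{10}$$

*Proof.* Since $b\ge n/(2d)$, one has $bs\ge1/2$ and $bs^2\ge a/2$. Thus $\theta\le1/2$, and (9) follows.

Fix $1\le j\le d$. Let $Y$ be the number of ones among the first $jb$ recorded responses of a cluster, and put
$$\phi(X)=(1-\theta a)^{-jb}E\{(1-\theta)^Y\mid X\}.$$
The conditional law of $Y$ is hypergeometric, so $\phi$ is nonincreasing and does not depend on $q$. Also $E_q\phi=w(q)^j$. With $\theta'=2\theta-\theta^2\ge\theta$, Jensen's inequality gives, for $q\ge a$,
$$E_q\phi^2\le\Bigl(\frac{1-\theta'a}{(1-\theta a)^2}\Bigr)^{jb}\Bigl(\frac{1-\theta'q}{1-\theta'a}\Bigr)^{jb}\le e^{4jb\theta^2a}\,w(q)^j\le e^dw(q).$$
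Here the identity $1-\theta'a=(1-\theta a)^2+\theta^2a(1-a)$ was used.

Write the expectations of $\phi$ under $f_\mu$ and $f_\nu$ as $\int_0^\infty P\{\phi>t\}\,dt$. The sets $\{\phi>t\}$ are initial segments, so (8) applies to them. Use (8) and Hölder's inequality for $t\le t_0$, and the second moment bound for $t>t_0$. Since $\int w\,d(\mu+\nu)\le2W+\Delta$, this gives
$$\Delta\le C\bigl(t_0/k+(t_0/k)^{1/4}W^{3/4}\bigr)+e^d(2W+\Delta)/t_0 .$$
Take $t_0=2e^d(kW)^{1/5}$. The coefficient of $\Delta$ on the right is at most $1/2$, and (10) follows. ∎

**Proof of Theorem 1.** Work in the event of Lemma 1, where $\hat\varepsilon_0\ge a=\varepsilon_0$. Let $\nu\in\mathcal B$ be carried by $[a+u,1]$, with $u>0$. It suffices to show that $u\le C\rho(a)$. By (5) and (9), $\int w\,d\mu\le Cs^\gamma$ in Lemma 2.

*Step 1: $u\le C(k^{-1/\alpha}+s_\lambda(a))$.*

For a regular tail, put $s=Kk^{-1/\alpha}+s_2(a)$, where $K$ is a large constant. The claim is trivial if $n=1$ or $s>1$. Otherwise apply Lemma 2 with $d=2$ and $W=Cs^\alpha$, obtaining $\Delta\le CK^{-\alpha/5}s^\alpha$. Since $\int w^2d\nu\le e^{-u/(4s)}\int w\,d\nu$,
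$$cs^\alpha\le\int w^2d\mu\le Ce^{-u/(4s)}s^\alpha+2\Delta .$$
For large $K$ this gives $u\le Cs$.

For an irregular tail, put $t=Kk^{-1/\alpha}+1/n$. There is nothing to prove unless $u>4t$. Let $y=\lceil n(a+t)\rceil$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$, so $F_\mu(y)\ge t^\alpha/(2A)$. For large $K$, (8) gives $F_\nu(y)\ge F_\mu(y)/2\ge cn^{-\alpha}$.

On the other hand, $n(a+u)-y\ge nu/2$, and Chernoff's inequality gives
$$F_\nu(y)\le\exp\Bigl(-\frac{nu^2}{8(a+u)}\Bigr).$$
Hence $nu^2\le C\lambda(a+u)$, so $u\le Cs_\lambda(a)$.

Step 1 proves the theorem when $m\le K_0\lambda$, for any fixed $K_0$.

*Step 2: $m>K_0\lambda$.*

A constant $K\ge1$ will be chosen first, and $K_0$ after it. The constants $c,C$ in this step depend on neither. Put $r=\lceil\alpha\rceil+2$, let $L$ be the largest odd integer not exceeding $m/(200r)$, and set
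$$s=s_m(a),\qquad h=s/L^2,\qquad u_0=K^2\lambda^2h .$$
For large $K_0$ one has $L\ge m/(400r)$, $u_0\le s/4$ and $ks_1(a)^\alpha\ge e^{m/2}$. It is enough to exclude $u\ge u_0$, so suppose that $u\ge u_0$.

Consider the polynomial
$$Q(y)=L^2y(y-1)S_L(1-y)^{2r},$$
of degree $d=r(L-1)+2\le m/200$. By (6), $-1\le Q\le0$ on $[0,1]$, while $Q\ge0$ on $[1,\infty)$.

Apply Lemma 2 with this $d$ and with $W=Cs^\gamma\ge s^\alpha$. Then $\Delta\le Ce^{d-m/10}s^\gamma$. Put $y(q)=w(q)/w(a+u_0)$, and note that $w(a+u_0)\ge e^{-1/8}$. As $\int Q(y(q))\,d\nu\le0$, the bound on the coefficients gives
$$\int Q(y(q))\,d\mu\le(d+1)6^de^{d/8}\Delta\le Cs^\gamma e^{-m/20}\le Ch^\gamma .\tag{11}$$

Now bound the same integral from below. For $q=a+u_0+z$ with $z\ge0$, (9) gives $y(q)\le e^{-z/(4s)}$. Treating $z\le s$ and $z>s$ separately, (6) yields
$$|Q(y)|\le y\min\{1,(L^2(1-y))^{1-r}\}\le C(1+z/h)^{1-r}.$$
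By integration by parts and (5), the contribution of $[a+u_0,1]$ has modulus at most
$$C\int_0^\infty(1+v)^{-r}(u_0+hv)^\gamma\,dv\le Cu_0^\gamma .$$

On $[a,a+u_0]$ the integrand is nonnegative. On $[a,a+u_0/2]$ one has $y(q)\ge1+u_0/(8s)$. Thus (7) and the inequality $\operatorname{arsinh}v\ge v/2$ on $[0,1]$ give $Q(y(q))\ge\sinh^2(K\lambda/6)$ there. Together with (5) and (11), these bounds imply
$$\sinh^2(K\lambda/6)\le Cu_0^{\gamma-\alpha}\le Ce^{2\alpha\lambda}.$$
The last inequality is trivial for a regular tail, and follows from $u_0\ge n^{-2}$ for an irregular one. For a large constant $K$ this is a contradiction. ∎

The lower bounds use moment matching, as in Cai and Low (2011) and Wu and Yang (2016). The next lemma makes the matching compatible with a prescribed tail.

**Lemma 3.** *Let $\zeta,s,\delta>0$, and let $M\ge1$ be an integer. Let $\omega$ be a signed measure on $[a-\delta,\ a+s/(2M+1)^2]$. There is a signed density $\psi$ on $[a,a+s]$ with the same moments of orders $0,\dots,M$ as $\omega$, such that*
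$$|\psi(q)|\le C_\zeta|\omega|\,(M^2/s)^\zeta e^{6M\sqrt{\delta/s}}\,(q-a)^{\zeta-1}.$$

*Proof.* Rescale so that $a=0$ and $s=1$, and put $L=2M+1$. For $P$ of degree at most $M$, let $H$ be the maximum of $|PS_L^2|$ on $[0,1]$. This product has degree at most $3M$. By Markov's inequality its modulus is at least $H/2$ on an interval $I\subset[0,1]$ of length $1/(36M^2)$. By (6),
$$\int_0^1|P(t)|t^{\zeta-1}dt\ge\frac H2\int_IL^2t^\zeta dt\ge c_\zeta HM^{-2\zeta}.$$
By (6), (7) and Chebyshev's polynomial inequality, $|P|\le CHe^{6M\sqrt\delta}$ on $[-\delta,L^{-2}]$.

Thus $P\mapsto\int P\,d\omega$ has norm at most $C_\zeta|\omega|M^{2\zeta}e^{6M\sqrt\delta}$ on a subspace of $L^1([0,1],t^{\zeta-1}dt)$. Its Hahn–Banach extension is represented by a bounded function, which gives $\psi$. ∎

**Lemma 4.** *Let $a\le1/3$ and $s=s_m(a)/16$. Suppose that $\mu_1-\mu_0$ is carried by $[a-s,a+s]$ and annihilates polynomials of degree at most $M$, where $M\ge12m$. Then*
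$$\|f_{\mu_1}-f_{\mu_0}\|_1\le2^{-M}|\mu_1-\mu_0| .$$
*If $M\ge n$, the left side is zero.*

*Proof.* Put $q_0=a+s\le1/2$ and $v=q_0(1-q_0)$. From $s_m^2\le2(m/n)(a+m/n)$ and $a+m/n\le16q_0$, one gets $4s^2/v\le m/n$.

The likelihood ratio of $n$ Bernoulli($q$) responses to $n$ Bernoulli($q_0$) responses is
$$\prod_{j=1}^n\Bigl(1+\frac{(q-q_0)(y_j-q_0)}{v}\Bigr).$$
The terms in its expansion are orthogonal under $q_0$. Hence, by the Cauchy–Schwarz inequality,
$$\|f_{\mu_1}-f_{\mu_0}\|_1^2\le\sum_{M<j\le n}\binom njv^{-j}\Bigl(\int(q-q_0)^jd(\mu_1-\mu_0)\Bigr)^2\le|\mu_1-\mu_0|^2\sum_{M<j\le n}\frac{m^j}{j!}.$$
Finally, $m^j/j!\le4^{-j}$ for $j\ge12m$. ∎

**Proof of Theorem 2.** Put $a_0=\varepsilon^+$ and $a_1=a_0-\delta$, where $0<\delta\le\varepsilon^+-\varepsilon^-$. It suffices to find admissible laws $\mu_0,\mu_1$ with levels $a_0,a_1$ such that $\delta\ge c\rho^*$ and
$$k\|f_{\mu_1}-f_{\mu_0}\|_1\le1/2 .\tag{12}$$
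The two sample distributions then have total variation distance at most $1/4$. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $3/8$.

*Construction.* Let $g_a$ be the density of $a+(1-a-\varepsilon_1)p$ when $p$ has density $g$. Fix an integer $M\ge1$ and $s\in(0,1/8]$, and suppose that $\delta\le c_1s/M^2$.

Let $\mu_1$ have density $g_{a_1}$. For a large constant $K_1$ and small $c_1$, the explicit beta formula gives $|g_{a_1}/g_{a_0}-1|\le\tau/2$ to the right of $a_0+K_1\delta$. Let $\bar\mu$ have density $g_{a_0}$ up to that point and $g_{a_1}$ beyond it. Then $\omega=\mu_1-\bar\mu$ is carried by $[a_1,a_0+K_1\delta]$, and $|\omega|\le C(K_1\delta)^\alpha$.

If $c_1$ is small enough, Lemma 3 applies at $a_0$ with $\zeta=\alpha$ and gives $|\psi|\le\tau g_{a_0}/2$. So $\mu_0=\bar\mu+\psi\,dq$ is a probability law with density between $(1-\tau)g_{a_0}$ and $(1+\tau)g_{a_0}$. The difference $\mu_1-\mu_0$ is carried by $[a_1,a_0+s]$, has norm at most $Cs^\alpha$, and annihilates polynomials of degree at most $M$.

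*First choice.* Take $M=1$ and $s=ck^{-1/\alpha}$ with small $c$. The norm bound gives (12). This permits every $\delta\le c'k^{-1/\alpha}$.

*Second choice.* Take $m=m(a_0)$, $M=\lceil Km\rceil$ with $K\ge12$, and $s=s_m(a_0)/16$. If $m=n$, the two mixtures coincide. Otherwise $ks^\alpha\le m^\alpha e^m$, and Lemma 4 gives (12) for a large constant $K$. This permits every $\delta\le cs_m(a_0)/m^2$.

The better of the two choices proves the theorem. ∎

**Proof of Theorem 3.** For the upper bound it suffices, by Theorem 1, to show that
$$\rho(a)\le C\rho(a')\qquad\text{for }a\le a'.\tag{13}$$
Put $m=m(a)$, $m'=m(a')$ and $v=s_1(a')/s_1(a)$. Then $m\le m'\le m+\alpha\log v$. If $m'\le2m$, (13) is immediate. Otherwise $v\ge e^{m'/(2\alpha)}\ge c\,m'^2$, and
$$s_{m'}(a')/m'^2\ge cs_1(a)\ge cs_m(a)/m^2 .$$

Theorem 2 with $\tau=1/2$ gives the lower bound for regular tails. It also gives the term $k^{-1/\alpha}$ for irregular tails. For the remaining term, keep $a_0,a_1$ and the second choice of $M,s$ from that proof, now with $\lambda=\ell$. Suppose that $\delta\le c_1\lambda^2s/M^2$.

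Put $\zeta=(\alpha+\gamma)/2$. Let $g^*$ be the Beta($\zeta,\beta$) density transferred to $[a_0,1-\varepsilon_1]$, for any fixed $\beta$. Let $\omega$ have density $\alpha(q-a_1)^{\alpha-1}$ on $[a_1,a_0]$, so that $|\omega|=\delta^\alpha$. With $\psi$ from Lemma 3, define
$$\mu_1=(1-\delta^\alpha)g^*dq+\omega,\qquad\mu_0=(1-\delta^\alpha)g^*dq+\psi\,dq .$$

Put $z=M\sqrt{\delta/s}\le\sqrt{c_1}\,\lambda$. Since $\delta\le c_1s_\lambda(a_0)\le Cc_1e^{-\lambda/4}$, a small $c_1$ ensures $\delta^\alpha\le1/2$ and
$$|\psi|/g^*\le C\delta^{\alpha-\zeta}z^{2\zeta}e^{6z}\le Cc_1^{\alpha-\zeta}\exp\{(7\sqrt{c_1}-(\alpha-\zeta)/4)\lambda\}\le1/4 .$$
Thus $\mu_0$ is a probability law whose mass within distance $t$ of its left end has order $t^\zeta$. For $\mu_1$ this mass is $t^\alpha$ when $t\le\delta$, and has order $\delta^\alpha+(t-\delta)^\zeta$ otherwise. Both underlying laws $G$ therefore satisfy A3 for large $A$.

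If $m=n$, the mixtures coincide. Otherwise $k\le e^mn^\alpha\le e^{(1+\alpha)m}$, and Lemma 4 gives (12) for large $K$. This permits every $\delta\le c\lambda^2s_m(a_0)/m^2$, as required. ∎

*Remark.* In both constructions the laws $G$ have a regular tail of exponent $\beta$ at one, and $\mu_1-\mu_0$ is carried by $[0,1/2]$.

**Proof of Theorem 4.** For $\gamma=0$, $\rho(1/3)$ has the same order as $\rho_T$.

Fix $j$ and a vector $u$ with $u_j=0$ and $u_h\in[1/2,1]$ for $h\ne j$. Replace each response recorded as $h$ by an independent Bernoulli($u_h$) variable. The resulting success probability is
$$q=\sum_lp^{(l)}b_l,\qquad b_l=\sum_hT_{lh}u_h .$$
By (4), $b_j\le1/3\le b_l$ for $l\ne j$, so $b_j\le q\le b_j+1-p^{(j)}$. This is a binary model with $\varepsilon_0=b_j$ and $\varepsilon_1=0$. It satisfies A3 with $\gamma=0$ and constant $(3/2)^\alpha A$. By Theorem 1 and (13), $b_j$ is estimated within $C\rho_T$ with probability at least $1-\eta/J^2$.

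Taking $u_h=1$ for all $h\ne j$ gives $b_j=1-T_{jj}$. Changing one coordinate $u_i$ to $1/2$ gives $b_j=1-T_{jj}-T_{ji}/2$. These $J^2$ quantities determine $T$ linearly, which proves the upper bound.

For the lower bound, use the binary pairs above with $\varepsilon^-=0$, $\varepsilon^+=1/3$, $\varepsilon_1=0$ and $\beta=\alpha$ on categories 1 and 2. If $J>2$, give this component mass $1/2$ and divide the rest equally among the other vertices of the simplex, recorded without error. Then (4) holds for large $A$, and (12) is preserved. ∎

For forecasting, define
$$U_\nu(x)=\int(q-x/n)\pi_x(q)\,d\nu(q).$$
The next lemma is a stability bound for the Bayes rule. That this rule is identified up to an exponentially small regret was observed by Li and Yang (2026).

**Lemma 5.** *For laws $\mu,\nu$ on $[0,1]$ with $\epsilon=\|f_\mu-f_\nu\|_1$,*
$$\|U_\mu-U_\nu\|_1\le C\min\bigl\{n(\epsilon+2^{-n}),\ \sqrt{\epsilon/n}+1/n\bigr\}.$$

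*Proof.* For the first bound, put
$$z_x=(-1)^x\int q^{x+1}(1-q)^{n-x}\,d(\mu-\nu).$$
Then $|z_{x+1}-z_x|=|f_\mu(x+1)-f_\nu(x+1)|/\binom n{x+1}$. With $z_*=z_{\lfloor n/2\rfloor}$, unimodality of the binomial coefficients gives $\binom nx|z_x-z_*|\le\epsilon$.

The sum $\sum_x(-1)^x\binom nx\pi_x(q)$ is the Legendre polynomial of degree $n$ evaluated at $1-2q$, so its modulus is at most one. Therefore $|\sum_x\binom nx^2z_x|\le2$, and
$$\binom{2n}n|z_*|\le2+2^n\epsilon .$$
Since $\binom{2n}n\ge4^n/(2n+1)$,
$$\|U_\mu-U_\nu\|_1\le\epsilon+\sum_x\binom nx|z_x|\le(n+2)\epsilon+2^n|z_*|\le Cn(\epsilon+2^{-n}).$$

For the second bound, take any $\phi$ with $|\phi|\le1$, and put $H(q)=E_q\{(1-X/n)\phi(X)\}$. Differentiation of the binomial probabilities gives
$$\frac{qH'(q)}n=E_q\{(X/n-q)\phi\}-\frac{E_q\{(X/n-q)^2\phi\}}{1-q}.\tag{14}$$
The last term has modulus at most $1/n$.

Write $H=(1-q)V$, where $V(q)=E\phi(Y)$ and $Y\sim\mathrm{Bin}(n-1,q)$. Then $|V'|\le2n$. With $v=q(1-q)$ and $Z=Y-(n-1)q$,
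$$v^2V''=E\{\phi(Y)(Z^2-(n-1)v-(1-2q)Z)\}.$$
Since $E|Z|\le2nv$, this gives $v|V''|\le4n$, and hence $q^2|H''|\le8n$. For $0<t\le1/2$, Taylor's formula yields
$$|H(q)-H((1-t)q)-tqH'(q)|\le16nt^2 .$$

Both $H(q)$ and $H((1-t)q)$ are expectations under $E_q$ of functions of $X$ bounded by one. For the latter, delete each success independently with probability $t$. Integrating (14) therefore gives
$$\Bigl|\sum_x\phi(x)(U_\mu-U_\nu)(x)\Bigr|\le\frac{2\epsilon}{nt}+32t+\frac2n .$$
Take $t=\sqrt{\epsilon/(8n)}$, or let $t\to0$ if $\epsilon=0$, and maximize over $\phi$. ∎

**Proof of Theorem 5.** *Step 1: the fitted law.* If $x$ and $x+1$ belong to one bin, its diameter is at most $6\vartheta\sqrt{\min(x+1,n-x)}$. For $Y\sim\mathrm{Bin}(n+1,q)$,
$$\pi_{x+1}(q)-\pi_x(q)=P\{Y=x+1\}\,\frac{(n+1)q-(x+1)}{(n+1)q(1-q)} .$$
The Cauchy–Schwarz inequality thus gives
$$\sum_{x<n}\sqrt{\min(x+1,n-x)}\;|\pi_{x+1}(q)-\pi_x(q)|\le\sqrt2 .$$
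Consequently, averaging any binomial mixture within bins changes it by at most $C\vartheta$ in $L^1$.

There are at most $4\sqrt n/\vartheta$ bins. If $\vartheta<1$, the expected $L^1$ error of the empirical bin probabilities is at most $(4\sqrt n/(\vartheta k))^{1/2}=2\vartheta$. By the choice of $\hat\nu$ and Markov's inequality, with probability at least $1-\eta$,
$$\epsilon:=\|f_{\hat\nu}-f_\mu\|_1\le C\vartheta .$$
For $\vartheta=1$ this is trivial.

*Step 2: the upper bound.* Let $\bar q(x)$ be the projection of $q_\mu(x)$ onto $[x/n-h_n,x/n+h_n]$. The inequalities of Jensen and Hoeffding give
$$\sum_xf_\mu(\bar q-q_\mu)^2\le2e^{-2nh_n^2}\le2n^{-4}.$$
The number $f_\mu(\bar q-x/n)$ is $U_\mu$ truncated at $\pm h_nf_\mu$, and likewise for $\hat\nu$ and $\hat q$. Hence
$$f_\mu|\hat q-\bar q|\le|U_\mu-U_{\hat\nu}|+2h_n|f_\mu-f_{\hat\nu}| .$$
Since $|\hat q-\bar q|\le2h_n$,
$$R_q:=\sum_xf_\mu(\hat q-q_\mu)^2\le C\bigl(n^{-4}+h_n\|U_\mu-U_{\hat\nu}\|_1+h_n^2\epsilon\bigr).$$

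If $k\ge n^{16}$, then $\vartheta\le n^{-5}$, and the first bound of Lemma 5 gives $R_q\le Cn^{-4}\le C\bar\rho^{\,2}$.

If $k<n^{16}$, then $m\le C\ell$ at both ends, and the second bound gives
$$R_q\le C(\ell/n)(\sqrt\vartheta+n^{-1/2}).$$
With an irregular tail, $\bar\rho^{\,2}\ge c\ell/n$, which suffices. Otherwise assume, by symmetry, that $\alpha>1$.

- For $k\le n^{(1+\alpha)/4}$, again $\bar\rho^{\,2}\ge k^{-2/\alpha}\ge c\ell/n$.
- For larger $k$, $\vartheta\le n^{-(\alpha-1)/12}$, so $R_q\le C/(n\ell^3)\le C\bar\rho^{\,2}$.

The function $(q-\varepsilon_0)/(1-\varepsilon_0-\varepsilon_1)$ is Lipschitz on $[0,1]\times[0,1/3]^2$. Theorem 1 at both ends and (13) now give the upper bound.

*Step 3: the lower bound.* By symmetry it suffices to treat the end at zero. Take a pair from the proofs of Theorems 2 and 3 with $a_0=1/3$, $\varepsilon_1=0$ and $\delta\ge c\rho(1/3)$. By the Remark it satisfies A4 for large $A$, and it satisfies (12).

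Under $\mu_i$, the true success probability is $P_i(q)=(q-a_i)/(1-a_i)$, and $P_1(q)-P_0(q)\ge\delta(1-q)$. One may assume that $0\le\tilde p\le1$. Fix the past data and a function $0\le\phi\le1$, and put
$$I_i=\int E_q\{(\tilde p(X)-P_i(q))\phi(X)\}\,d\mu_i(q).$$
Then $|I_i|\le R_i^{1/2}$, where $R_i$ is the excess error in model $i$. Moreover,
$$I_0-I_1=\int(P_1-P_0)E_q\phi\,d\mu_0+\int E_q\{(\tilde p-P_1(q))\phi\}\,d(\mu_0-\mu_1).\tag{15}$$

Take $\phi=\mathbf 1\{X\ge0.6n\}$. Since $\mu_0([0.7,0.8])\ge c$, the first term is at least $c\delta$ for large $n$. By the Remark and Hoeffding's inequality, the second has modulus at most $2e^{-n/50}$. As $\delta\ge cn^{-2}$, it follows that $I_0-I_1\ge c\delta$ for $n\ge n_0$, where $n_0$ is a constant.

For $n<n_0$, use the construction of Theorem 2 with $M=n_0$, $s=1/8$ and a constant $\delta$, and take $\phi=1$. The mixtures coincide, the second term of (15) vanishes, and the first is at least $c\delta$.

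In both cases $R_0^{1/2}+R_1^{1/2}\ge c\rho(1/3)$ for every past sample. Together with (12), this proves the theorem. ∎
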